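# A short proof of Sancetta's model selection bound for dependent and heterogeneous data

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives an elementary proof of Sancetta's risk bound for penalized model selection with dependent heterogeneous data. The conditions, the numerical constants and the uniformity in the confidence level and in the number of models are all retained. The bound follows from a crude chaining estimate and a finite dimensional limit taken at one confidence level at a time. No functional central limit theorem, quantile coupling, Orlicz norm or isoperimetric inequality is needed.

**Keywords** Chaining · Complexity regularization · Martingale differences · Oracle inequality

## 1 Introduction

This paper gives a short proof of the main theorem of Sancetta (2010, Theorem 1). That theorem bounds the conditional risk of a penalized empirical risk minimizer when the penalty asymptotically dominates the mean or the median of a Gaussian supremum.

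Penalties that control the estimation error over a whole model belong to structural risk minimization (Vapnik 1998). For independent data they can be estimated by resampling (e.g., Koltchinskii 2001; Bartlett et al. 2002; Fromont 2007), and Sancetta used his theorem to carry this approach over to dependent data. His proof, which appears to be the only one available, establishes weak convergence of a martingale empirical process, couples its supremum with a Gaussian supremum, shows that an exponential moment of the coupling error vanishes, and applies Borell's inequality. Related tools include uniform limit theorems for martingales (Levental 1989; Rakhlin et al. 2015) and quantitative couplings built on finite nets (Chernozhukov et al. 2014; Cattaneo et al. 2022).

The observation made here is that the theorem needs no approximation that is uniform in the confidence level. Its remainder term absorbs a crude bound when the confidence level or the number of models is large. The other cases reduce to finitely many limits for maxima of finitely many variables. The devices used are classical: chaining (Dudley 1967; see Dirksen 2015 for tail bounds, including martingales), the product argument of McLeish (1974), the rotation argument of Maurey and Pisier (Pisier 1986), and a diagonal sequence. Each is carried out in full below. Apart from textbook facts on convergence in distribution in $\mathbb R^d$, only Azuma's inequality is quoted.

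The setting is recalled next. Section 2 states the theorem and compares the two proofs. Section 3 contains the proof.

### 1.1 Background

Let $(Z_i)_{i\in\mathbb N}$ be random variables, with $Z_i$ taking values in $\mathcal Z_i$, and let $\mathbb E_{i-1}$ be expectation given the observations before time $i$. A loss $f$ is a real function of the observation. It may depend on $i$, which is suppressed in the notation. Its conditional and empirical risks are

$$\mathcal R(f):=\frac1n\sum_{i=1}^n\mathbb E_{i-1}f(Z_i),\qquad \mathcal R_n(f):=\frac1n\sum_{i=1}^n f(Z_i).$$

A data dependent loss is substituted into $\mathcal R$ after the conditional expectations have been computed. As in Sancetta (2010), minimizers are assumed to exist and measurability questions are set aside; the reader may take all classes to be countable.

## 2 Risk bound for penalized model selection

**Notation 1** Let $\mathfrak F_1,\mathfrak F_2,\dots$ be a fixed list, finite or infinite, of classes of losses (models). The first $K$ of them compete, and $\mathfrak F:=\bigcup_{k\le K}\mathfrak F_k$. Let $\hat f_k$ minimize $\mathcal R_n$ over $\mathfrak F_k$, and let $\hat k$ minimize

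$$\mathcal R_n(\hat f_k)+pen_n(\mathfrak F_k)/\sqrt n$$

over $k\le K$. The relation $a\lesssim b$ means $a\le cb$ for an absolute constant $c$.

The three conditions are those of Sancetta (2010).

**Condition 1** For each $k$ and all $f,g\in\mathfrak F_k$, $\|f\|_\infty:=\sup_z|f(z)|<\infty$ and

$$\frac1n\sum_{i=1}^n\left[(1-\mathbb E_{i-1})f(Z_i)\right]\left[(1-\mathbb E_{i-1})g(Z_i)\right]\xrightarrow{p}\sigma(f,g),\tag{1}$$

where $\sigma(f,g)$ is a real number and $\sigma(f,f)>0$.

**Definition 1** Let $N(s,\mathfrak G,d)$ be the least number of closed $d$-balls of radius $s$ that cover $\mathfrak G$, and put

$$H(\mathfrak G,d):=\int_0^{\operatorname{diam}(\mathfrak G)}\sqrt{\ln N(s,\mathfrak G,d)}\,\mathrm ds .$$

**Condition 2** The semimetrics

$$d_n(f,g):=\Big(\frac1n\sum_{i=1}^n\sup_{z\in\mathcal Z_i}|f(z)-g(z)|^2\Big)^{1/2}$$

satisfy $d_n\lesssim d_\infty:=\lim_n d_n$. For arbitrary fixed elements $f_{0k}\in\mathfrak F_k$,

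$$H_{\mathfrak F}:=\max_{k\le K}\left[\|f_{0k}\|_\infty+H(\mathfrak F_k,d_\infty)\right]<\infty .$$

**Condition 3** Let $\mathbb G$ be a centered Gaussian process with covariance $\sigma$, and let $m_k$ be either the mean or the median of $\sup_{f\in\mathfrak F_k}\mathbb G(f)$. The penalty has the form

$$pen_n(\mathfrak F_k)=pen_\infty(\mathfrak F_k)+p_n(k),\qquad pen_\infty(\mathfrak F_k)\ge m_k .$$

There is a nonnegative sequence $\rho_n\to0$ such that, for each $k\le K$ and $\tau>0$, with probability at least $1-e^{-\tau}$,

$$|p_n(k)|\lesssim H_{\mathfrak F}\sqrt{\ln(1+\rho_ne^\tau)}.\tag{2}$$

*Remark 1* One sequence $\rho_n$ serves all $k$ and $K$. For a finite list this is no restriction. For an infinite list, a conclusion uniform in $K$ presupposes some such uniformity. For example, take iid data, $\mathfrak F_1=\{f\}$, $\mathfrak F_k=\{f+1\}$ for $k\ge2$, and $pen_n(\mathfrak F_k)=-2\sqrt n\,1\{k=n\}$. Each penalty is eventually zero, yet the excess risk equals one when $K=n\ge2$.

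**Theorem 1** (Sancetta 2010) *Assume Conditions 1, 2 and 3, and let $\sigma^2_{\mathfrak F}:=\sup_{f\in\mathfrak F}\sigma(f,f)$. There are an absolute constant $C$ and a sequence $r_n\to0$ with the following property. For all $n,K\ge1$, $k\le K$, $f_k\in\mathfrak F_k$ and $\tau>0$, with probability at least $1-e^{-\tau}$,*

$$\mathcal R(\hat f_{\hat k})\le\mathcal R(f_k)+\frac{pen_\infty(\mathfrak F_k)}{\sqrt n}+8\sqrt{\frac{2(\ln K+\tau)\sigma_{\mathfrak F}^2+CH_{\mathfrak F}^2\ln(1+r_nKe^\tau)}{n}} .\tag{3}$$

The sequence $r_n$ depends on the law of the data, the list of models and $(\rho_n)$. It does not depend on $\tau$, $K$, $k$ or $f_k$, so $K$ may grow with $n$ at any speed. As in the original statement, no rate for $r_n$ is asserted, since none is assumed in (1).

### 2.1 A few remarks on the proof

Put $t=\ln K+\tau$. Once $t$ exceeds $1/r_n$, the term $H_{\mathfrak F}^2\ln(1+r_ne^t)$ is of order $H_{\mathfrak F}^2t$, and chaining alone gives (3). For smaller $t$ the number $K\le e^t$ is bounded, and the same term pays for rounding $t$ to a grid with mesh of order $r_n$. This leaves finitely many pairs $(K,t)$. If $r_n$ decreases slowly enough, an asymptotic bound for each fixed pair is therefore sufficient.

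For a fixed pair, each model can be replaced by a finite subset. This can only decrease the Gaussian supremum, which is the direction required by Condition 3. Hence the paths of $\mathbb G$ never have to be studied.

These two points remove the functional limit theorem, the coupling, the chaining bound for $\mathbb G$ and the exponential integrability argument (Lemmas 7, 8 and 14 in Sancetta 2010). The original proof uses thirteen lemmas, and it quotes a martingale central limit theorem, a maximal inequality and Borell's inequality. The proof below uses four lemmas, which include proofs of what is needed from those three results. It also covers $K=1$, whereas the last step of the original takes $K\ge2$.

## 3 Technical details and proofs

**Notation 2** Write

$$Y_n(f):=\sqrt n\,[\mathcal R(f)-\mathcal R_n(f)],\qquad \Delta_n:=\sqrt n\,[\mathcal R(\hat f_{\hat k})-\mathcal R(f_k)]-pen_\infty(\mathfrak F_k).$$

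The variable $\Delta_n$ depends on $K$, $k$ and $f_k$, but not on $\tau$.

Lemma 1 bounds $\Delta_n$ in terms of $Y_n$, Lemma 2 reduces $Y_n$ to finite sets, and Lemmas 3 and 4 deal with a finite set.

The inequality of Azuma (1967) states that martingale differences with $|\xi_i|\le c_i$ satisfy $\Pr\big(|\sum_i\xi_i|>(2x\sum_ic_i^2)^{1/2}\big)\le2e^{-x}$ for $x>0$. The $i$th martingale difference in $Y_n(f)-Y_n(g)$ is bounded by $2n^{-1/2}\sup_{\mathcal Z_i}|f-g|$. Hence $|Y_n(f)-Y_n(g)|\le2\sqrt n\,d_n(f,g)$, and

$$\Pr\left(|Y_n(f)-Y_n(g)|>d_n(f,g)\sqrt{8x}\right)\le2e^{-x}.\tag{4}$$

### 3.1 Upper bound for the excess risk

The starting point is the usual one for penalized estimators, as it is in Sancetta (2010).

**Lemma 1** *Under Condition 3,*

$$\Delta_n\le\max_{j\le K}\Big[\sup_{f\in\mathfrak F_j}Y_n(f)-m_j-Y_n(f_k)\Big]+2\max_{j\le K}|p_n(j)| .$$

*Proof* By the definitions of $\hat k$ and $\hat f_k$,

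$$\sqrt n\,[\mathcal R_n(\hat f_{\hat k})-\mathcal R_n(f_k)]\le pen_n(\mathfrak F_k)-pen_n(\mathfrak F_{\hat k}).$$

Adding $Y_n(\hat f_{\hat k})-Y_n(f_k)-pen_\infty(\mathfrak F_k)$ to both sides gives $\Delta_n\le Y_n(\hat f_{\hat k})-m_{\hat k}-Y_n(f_k)+p_n(k)-p_n(\hat k)$. □

### 3.2 Bounds for $Y_n(f)$

#### 3.2.1 Reduction to finite sets

**Lemma 2** (Chaining) *Under Conditions 1 and 2, $\sigma_{\mathfrak F}\lesssim H_{\mathfrak F}$. Moreover, fix $j\le K$ and set $\pi_0f:=0$. There are maps $\pi_l:\mathfrak F_j\to\mathfrak F_j$ $(l\ge1)$ with finite range, and numbers $\varepsilon_l\to0$ with $\varepsilon_0\lesssim H_{\mathfrak F}$, such that for all $n\ge1$, $l\ge0$ and $u>0$,*

$$\Pr\Big(\sup_{f\in\mathfrak F_j}|Y_n(f)-Y_n(\pi_lf)|>\varepsilon_l\sqrt{1+u}\Big)\le e^{-u}.\tag{5}$$

*Proof* Let $D$ be the $d_\infty$-diameter of $\mathfrak F_j$. One ball of radius less than $D/2$ cannot cover $\mathfrak F_j$, so $D\lesssim H(\mathfrak F_j,d_\infty)$. Thus $d_n(f,0)\lesssim\|f_{0j}\|_\infty+D\lesssim H_{\mathfrak F}$ on $\mathfrak F_j$. Since $\sigma(f,f)\le4\sup_nd_n(f,0)^2$, the first claim follows.

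Set $\pi_1f:=f_{0j}$ and $N_1:=1$. For $l\ge2$ let $N_l:=N(2^{-l}D,\mathfrak F_j,d_\infty)$. Choosing a point of $\mathfrak F_j$ in each ball of a minimal cover gives a map $\pi_l$ with at most $N_l$ values and $d_\infty(f,\pi_lf)\le2^{1-l}D$. The map $\pi_1$ has these properties too.

For each $l\ge1$ there are at most $N_l^2$ pairs $(\pi_lf,\pi_{l-1}f)$. Apply (4) to each of them with

$$x=2(1+u)(l+\ln N_l)\ge u+2l+2\ln N_l .$$

Outside an event of probability at most $\sum_{l\ge1}2e^{-u-2l}\le e^{-u}$, we obtain

$$|Y_n(\pi_lf)-Y_n(\pi_{l-1}f)|\le a_l\sqrt{1+u}\qquad\text{for all }f\in\mathfrak F_j,\ l\ge1 .$$

Here $a_1:=4\|f_{0j}\|_\infty$, and for $l\ge2$, $a_l$ is an absolute constant times $2^{-l}D\sqrt{l+\ln N_l}$. Covering numbers are monotone in the radius, so comparison of the sum with the entropy integral gives

$$\sum_{l\ge1}a_l\lesssim\|f_{0j}\|_\infty+D+H(\mathfrak F_j,d_\infty)\lesssim H_{\mathfrak F}.$$

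Finally $Y_n(\pi_lf)\to Y_n(f)$ as $l\to\infty$, because $Y_n$ is Lipschitz for $d_n$. Summing the increments proves (5) with $\varepsilon_l:=\sum_{h>l}a_h$. □

#### 3.2.2 Gaussian bound on a finite set

For bounded increments, the argument of McLeish (1974) takes a few lines.

**Lemma 3** (Normal limit) *Under Condition 1, for finite $A\subset\mathfrak F_j$, the vector $(Y_n(f))_{f\in A}$ converges in distribution to $(\mathbb G(f))_{f\in A}$.*

*Proof* A linear combination $\sum_{f\in A}c_fY_n(f)$ equals $n^{-1/2}\sum_{i\le n}\xi_i$, where the $\xi_i$ are martingale differences bounded by some constant $b$. By (1), $n^{-1}\sum_{i\le n}\xi_i^2\xrightarrow{p}v:=\sum_{f,g}c_fc_g\sigma(f,g)$. The product $T_n:=\prod_{i\le n}(1+\mathrm i\xi_i/\sqrt n)$ has mean one and modulus at most $e^{b^2/2}$. Since $e^{\mathrm ix}=(1+\mathrm ix)\exp\{-x^2/2+O(|x|^3)\}$ as $x\to0$,

$$\exp\Big\{\frac{\mathrm i}{\sqrt n}\sum_{i\le n}\xi_i\Big\}=T_n\exp\Big\{-\frac1{2n}\sum_{i\le n}\xi_i^2+O(n^{-1/2})\Big\}.$$

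The last factor is bounded and tends to $e^{-v/2}$ in probability. So the expectation of the left side tends to $e^{-v/2}$, and Lévy's continuity theorem applies. □

**Lemma 4** (Finite maximum) *Under Conditions 1, 2 and 3, for $j\le K$, finite nonempty $A\subset\mathfrak F_j$, $g\in\mathfrak F$ and $t>0$,*

$$\limsup_{n\to\infty}\Pr\Big(\max_{f\in A}Y_n(f)-m_j-Y_n(g)\ge7\sigma_{\mathfrak F}\sqrt t\Big)\le e^{-t}.$$

*Proof* Rescale so that $\sigma_{\mathfrak F}=1$. By Lemma 3, the pairs $(\max_AY_n,-Y_n(g))$ are tight. Take a subsequence that attains the limsup and along which they converge in distribution, say to $(S,W)$. Then $S$ is distributed as $\max_A\mathbb G$, and $W$ is centered normal with variance at most one. Their joint law will not matter. By the portmanteau theorem, it is enough to show that

$$P:=\Pr(S-m_j+W\ge7\sqrt t)\le e^{-t}.$$

We use the rotation of Maurey and Pisier. Let $G,G'$ be independent copies of $(\mathbb G(f))_{f\in A}$. For each $\theta$, the vector $G_\theta:=G\sin\theta+G'\cos\theta$ and its derivative $\dot G_\theta$ are again independent copies. Let $f_\theta$ be the first maximizer of $G_\theta$ in a fixed ordering of $A$. The function $\theta\mapsto\max G_\theta$ is Lipschitz, and its derivative equals $\dot G_\theta(f_\theta)$ wherever it exists. Given $G_\theta$, the variable $\dot G_\theta(f_\theta)$ is centered normal with variance at most one. Integration over $[0,\pi/2]$ and Jensen's inequality give, for $\lambda>0$,

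$$\mathbb Ee^{\lambda(\max G-\max G')}\le\frac2\pi\int_0^{\pi/2}\mathbb Ee^{(\pi\lambda/2)\dot G_\theta(f_\theta)}\,\mathrm d\theta\le e^{\pi^2\lambda^2/8}.$$

Put $\kappa=1$ if $m_j$ is the mean and $\kappa=2$ if it is the median. As $A\subset\mathfrak F_j$, we have $\mathbb ES\le m_j$ in the first case and $\Pr(S\le m_j)\ge1/2$ in the second. Either way $\mathbb Ee^{-\lambda\max G'}\ge e^{-\lambda m_j}/\kappa$, so independence yields $\mathbb Ee^{\lambda(S-m_j)}\le\kappa e^{\pi^2\lambda^2/8}$. By the Markov and Cauchy–Schwarz inequalities, and because $\pi^2/2+2<7$,

$$P\le e^{-7t}\left(\mathbb Ee^{2\sqrt t(S-m_j)}\;\mathbb Ee^{2\sqrt tW}\right)^{1/2}\le\sqrt\kappa\,e^{-7t/2}.$$

This is at most $e^{-t}$ if $\kappa=1$ or $t\ge1/2$. If $\kappa=2$ and $t<1/2$, then

$$P\le\Pr(S>m_j)+\Pr(W\ge7\sqrt t)\le\tfrac12+\tfrac12e^{-24t}\le e^{-t},$$

since the convex function $e^t+e^{-23t}$ is at most $2$ at both $t=0$ and $t=1/2$. □

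### 3.3 Proof of Theorem 1

*Step 1: a crude bound for all $n$, $K$ and $t>0$.* In each model use (5) with $l=0$ and $u=t+1$, and use (2) with $\tau=t+1$. The exceptional events have total probability at most $2Ke^{-t-1}\le Ke^{-t}$. Each $m_j$ is nonnegative, since the supremum of $\mathbb G$ dominates a nondegenerate centered normal variable. So by Lemma 1, with probability at least $1-Ke^{-t}$,

$$\Delta_n\lesssim H_{\mathfrak F}\sqrt{1+t+\ln(1+\rho_ne^t)}.\tag{6}$$

*Step 2: a finer bound for fixed $K$ and $t>0$.* We claim that for all sufficiently large $n$,

$$\Pr\big(\Delta_n>8\sigma_{\mathfrak F}\sqrt{2t}\big)\le Ke^{-t}\qquad\text{for every }k\le K\text{ and }f_k\in\mathfrak F_k.\tag{7}$$

Let $\eta:=\sigma_{\mathfrak F}\sqrt{2t}/4>0$. Choose $u$ with $e^{-u}+e^{-2t}<e^{-t}$, and then $l\ge1$ with $\varepsilon_l\sqrt{1+u}\le\eta$ in all $K$ models. Let $A_j$ be the range of $\pi_l$ in model $j$. By (2), $\max_{j\le K}|p_n(j)|\le\eta$ with probability tending to one. By Lemma 1 and (5), outside an event of probability at most $Ke^{-u}+o(1)$,

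$$\Delta_n\le\max_{j\le K}\Big[\max_{f\in A_j}Y_n(f)-m_j-Y_n(\pi_lf_k)\Big]+4\eta .$$

Apply Lemma 4, with $2t$ in place of $t$, to each of the $K$ brackets. The probability in (7) is then at most $K(e^{-u}+e^{-2t})+o(1)$. The $o(1)$ term is uniform in $k$ and $f_k$, because $\pi_lf_k$ lies in the finite set $A_k$. This proves (7).

*Step 3: choice of $r_n$.* By Step 2 there are integers $1=n_0<n_1<n_2<\cdots$ such that, for $q\ge1$ and $n\ge n_q$, (7) holds for the finitely many pairs

$$K\le e^q,\qquad t\in\{1/q,\,2/q,\,\dots,\,q\}.$$

Define

$$r_n:=\rho_n+\frac1{1+q}\qquad\text{for }n_q\le n<n_{q+1},\quad q\ge0 .$$

Then $r_n\to0$. Now take any $n$, $K$, $k$, $f_k$ and $\tau$, and let $q$ be the index with $n_q\le n<n_{q+1}$. Put $t:=\ln K+\tau$ and $L:=\ln(1+r_ne^t)$. The assertion (3) is that, with probability at least $1-Ke^{-t}$,

$$\Delta_n\le8\sqrt{2t\sigma_{\mathfrak F}^2+CH_{\mathfrak F}^2L}.\tag{8}$$

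Suppose $t>q$. Then $L\ge\ln(1+e^t/(1+t))\gtrsim1+t$, as the ratio of the last two functions is continuous and positive on $[0,\infty)$ and tends to one. Also $L\ge\ln(1+\rho_ne^t)$. Hence (6) gives $\Delta_n\lesssim H_{\mathfrak F}\sqrt L$, which implies (8).

Suppose $t\le q$. Then $q\ge1$ and $K\le e^q$, so (7) holds at $t':=\lceil qt\rceil/q$. Since $L\ge\ln(1+1/(1+q))\ge1/(3q)$, we have $t\le t'\le t+3L$. Thus, with probability at least $1-Ke^{-t}$,

$$\Delta_n\le8\sqrt{2t\sigma_{\mathfrak F}^2+6\sigma_{\mathfrak F}^2L}.$$

As $\sigma_{\mathfrak F}\lesssim H_{\mathfrak F}$ by Lemma 2, (8) holds in this case too. □
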